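# Sharp Rate Barriers for Sparse–Smooth Spatially Varying Coefficient Quantile Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Hou, Meng and Tian proposed a spatial quantile estimator, SS–SVCQR, that combines a group penalty with a normalized graph Laplacian. They stated that its global coefficients are root-$n$ consistent. We determine the best rate this estimator can reach in a fixed model with a global intercept, one binary covariate with a smooth varying coefficient, independent bounded errors, and quantile level $\tau<1/2$.

We first take uniform random locations, a $k$-nearest-neighbor graph with $K_0\log n\le k=o(n)$ and bandwidth at least $\sqrt{k/n}$, and a small fixed signal amplitude. For every choice of penalties that gives a consistent fit, even a data-dependent choice, the intercept error is at least of order
$$\frac1{\lambda_2}+\frac{\lambda_2k}{n}+\frac1k,$$
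where $\lambda_2$ is the smoothing parameter. The best rate is therefore $n^{-1/3}$, and it is attained.

On the periodic four-neighbor lattice, the best rate among consistent tunings is $\sqrt{\log n/n}$. We find its exact constant for deterministic smoothing without the group penalty. When the amplitude is large, we prove the lower bound for all consistent tunings. At the median with symmetric errors, the lattice estimator can attain the root-$n$ rate.

**Highlights**

- In the random-location example, three biases of the same sign have orders whose product is $1/n$.
- In the lattice example, equal degrees remove one bias but do not restore the root-$n$ rate away from the median.
- The proofs use a finite-sample expansion of the mean quantile score on graphs with comparable degrees.

## 1. Introduction

When regression effects change over space, an analyst needs both a map of the varying effects and reliable estimates of the constant ones [2]. These aims conflict when covariates have spatial trends, because smoothing the map biases the constant coefficients. For least squares, the conflict was analyzed by Rice [3] and, in spatial settings, by Dupont, Wood and Augustin [4]. The classical remedy is to undersmooth.

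In partially linear quantile regression, kernel and spline methods give root-$n$ estimates of the constant coefficients [5, 6]. Hou, Meng and Tian [1, Theorem 2] state the same property for SS–SVCQR, which has a free coefficient at every location. Quantile regression, however, also has an overfitting bias. It has been computed in fixed dimension [7] and for panels with fixed effects [9, 10, 11]. For Gaussian designs, Bai, Mei, Wang and Xiong [8] found an intercept bias containing a term proportional to $1/2-\tau$ and to the number of parameters per observation. These analyses do not cover $n$ coefficients coupled through a graph. The bias may be especially large there, since Laplacian fits in dimension two and above form spikes at the observations [12].

This paper shows how far tuning can improve SS–SVCQR. We use one smooth model with bounded errors and $\tau<1/2$, and consider tunings that give a consistent fit. Theorem 1 gives the sharp rate $n^{-1/3}$ for random locations, under the graph and amplitude conditions in the abstract. Theorem 2 gives the sharp rate $\sqrt{\log n/n}$ on a periodic lattice, for deterministic smoothing without the group penalty and, at large amplitude, for all consistent tunings. In both cases undersmoothing exchanges one bias for another.

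The main tool is an expansion of the mean score. Its first step is a leave-one-out argument in the spirit of [13]. Computing the mean of a profiled quantile score is also the strategy of [9, 10], where order statistics are available. Here we trap the influence of each observation between a maximum-principle lower bound and an energy upper bound. Uniformity over tunings comes from a discrete version of the $L^1$ contraction of Brezis and Strauss [14].

Section 2 describes the model and Section 3 the estimator. Section 4 states the results, and Section 5 discusses their scope. All proofs are in Appendix A.

## 2. Model

We write $\|\cdot\|$ for the Euclidean norm and $\circ$ for the entrywise product. Powers of vectors are entrywise.

### 2.1. Data and Coefficient Structure

At locations $u_i=(u_{i1},u_{i2})\in[0,1]^2$ we observe
$$Y_i=\alpha_0+X_i\beta_i+\varepsilon_i,\qquad \beta_i=B\cos(2\pi u_{i1}),\qquad i=1,\dots,n.$$
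The amplitude $B>0$ does not depend on $n$. Given the locations, the covariates $X_i\in\{-1,1\}$ are independent, with means
$$m_i=\tfrac12\cos(2\pi u_{i1})=\beta_i/(2B).$$
This is the model of [1] with one global covariate, the intercept, and one varying coefficient.

### 2.2. Graph Construction

Following [1], two locations are joined when either is among the $k$ nearest neighbors of the other. An edge has weight $A_{il}=\exp(-\|u_i-u_l\|^2/\sigma^2)$. With degrees $d_i=\sum_lA_{il}$, the normalized Laplacian is
$$L=I-\operatorname{diag}(d)^{-1/2}A\operatorname{diag}(d)^{-1/2}.$$
Its eigenvalues are $0=\ell_0\le\ell_1\le\dots\le\ell_{n-1}\le2$. For a reference degree $\bar d$ specified below, put $\phi_i=(d_i/\bar d)^{1/2}$. Then $L\phi=0$.

## 3. Estimation and Tuning

Let $\rho_\tau(t)=t(\tau-1\{t<0\})$. Our graphs are connected with probability tending to one. On a connected graph, the SS–SVCQR estimator $(\hat\alpha,\hat\beta_G,\hat\delta)$ is any minimizer of
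$$\sum_i\rho_\tau\{Y_i-\alpha-X_i(\beta_G+\delta_i)\}+\lambda_1\|\delta\|+\lambda_2\,\delta^\top L\delta
\quad\text{subject to}\quad d^\top\delta=0.$$

A *tuning* is any sequence of nonnegative pairs $(\lambda_1,\lambda_2)$. It may depend on the data and on the true parameters. This covers cross-validation, oracle choices and the adaptive weight of [1], which we absorb into $\lambda_1$. A tuning is *consistent* if
$$|\hat\alpha-\alpha_0|+n^{-1}\|\hat\beta_G\mathbf 1+\hat\delta-\beta\|_1\to0\quad\text{in probability}.$$
No rate is required in this definition.

## 4. Asymptotic Theory

**Assumption 1 (Errors).** We have $0<\tau\le1/2$. The errors are i.i.d., bounded, and independent of the locations and covariates. Their distribution function $F$ satisfies $F(0)=\tau$. It has a bounded density that is Lipschitz near zero, and $f=F'(0)>0$.

Uniform errors on $[-\tau,1-\tau]$ are an example. Replacing $Y$ by $-Y$ gives the corresponding examples for $\tau>1/2$.

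**Assumption 2 (Random design).** The locations are i.i.d. uniform on $[0,1]^2$. The graph parameters are deterministic, with $K_0\log n\le k=o(n)$ and $\sqrt{k/n}\le\sigma\le\infty$, where $K_0$ is a large absolute constant. We put $r=\sqrt{k/(\pi n)}$ and $\bar d=n\int_{\|y\|\le r}e^{-\|y\|^2/\sigma^2}dy$.

**Assumption 3 (Lattice design).** The locations form the $N\times N$ grid of spacing $1/N$, with $n=N^2$, periodic distances and $k=4$. We let $\bar d$ be the common degree, so that $\phi=\mathbf 1$.

*Remark.* The nearest-neighbor setting of [1] asks for i.i.d. locations, bounded $k$ and boundedly many components. For uniform locations and bounded $k$, the number of components is unbounded [15], and connectivity requires $k$ of order at least $\log n$ [16]. Assumptions 2 and 3 repair this setting in two natural ways, by letting $k$ grow or by placing the locations regularly. We show that the root-$n$ conclusion fails under both. On the lattice, $\beta^\top L\beta\le\pi^2B^2/2$, so the smoothness assumption of [1] holds.

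**KKT characterization.** Suppose that $\hat\delta\ne0$ or $\lambda_1=0$. Put
$$\lambda=2\lambda_2,\qquad \mu=\lambda_1/\|\hat\delta\|,\qquad M=\lambda L+\mu I,$$
with $\mu=0$ when $\lambda_1=0$. There are subgradients $\psi_i$ of $\rho_\tau$ at the residuals and a multiplier $\zeta$ such that, with $z=X\circ\psi$,
$$\mathbf 1^\top\psi=0,\qquad \mathbf 1^\top z=0,\qquad M\hat\delta+\zeta\phi^2=z,\qquad (\phi^2)^\top\hat\delta=0.\tag{1}$$

### Random locations

**Theorem 1 (Cube-root barrier).** Suppose Assumptions 1 and 2 hold and $\tau<1/2$. There is $B_0>0$, depending only on $\tau$ and $F$, such that the following hold for every fixed $B\in(0,B_0]$.

1. There is $c>0$ such that every consistent tuning satisfies, with probability tending to one,
$$\hat\alpha-\alpha_0\ge c\Big(\frac1{\lambda_2}+\frac{\lambda_2k}{n}+\frac1k\Big)\ge3c\,n^{-1/3}.$$
2. Let $\lambda_1=0$, and let $\lambda_2$ be deterministic with $\lambda_2\to\infty$ and $\lambda_2k/n\to0$. This tuning is consistent, and
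$$\hat\alpha-\alpha_0=O_p\Big(\frac1{\lambda_2}+\frac{\lambda_2k}{n}+\frac1k\Big).$$
In particular, $k\asymp\lambda_2\asymp n^{1/3}$ attains the rate $n^{-1/3}$.

The first term comes from the pull of each observation on its own fitted value. The second is the usual smoothing bias. The third arises because $L$ favors fields of the form $\phi\circ h$ with $h$ smooth, while $\phi$ has random local fluctuations of size $k^{-1/2}$.

Under part 1, any interval centered at $\hat\alpha$ with length $O_p(n^{-1/2})$ has coverage tending to zero.

### Regular locations

Define
$$b_n(\lambda_2)=\frac{(1-2\tau)\log\lambda_2}{4\pi\lambda_2}+\frac{4\pi^2B\lambda_2}{7fn},\qquad c_*=\sqrt{\frac{2\pi(1-2\tau)B}{7f}}.$$

**Theorem 2 (Logarithmic barrier).** Suppose Assumptions 1 and 3 hold, and fix $B>0$.

1. Let $\tau<1/2$ and $\lambda_1=0$. A deterministic $\lambda_2$ is consistent if and only if $\lambda_2\to\infty$ and $\lambda_2=o(n)$. In that case
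$$\hat\alpha-\alpha_0=\{1+o_p(1)\}\,b_n(\lambda_2).$$
The minimum of $b_n$ over $\lambda_2\ge3$ is $\{c_*+o(1)\}\sqrt{\log n/n}$, attained at $\lambda_2\asymp\sqrt{n\log n}$.
2. Let $\tau<1/2$. There is an absolute constant $C_0$ such that every consistent tuning satisfies, with probability tending to one,
$$\hat\alpha-\alpha_0\ge(c_*-C_0/f)\sqrt{\log n/n}.$$
The factor $c_*-C_0/f$ is positive for all sufficiently large $B$.
3. Let $\tau=1/2$ and let the errors be symmetric. If $\lambda_1=0$ and $\lambda_2$ is deterministic with $\lambda_2\to\infty$ and $\lambda_2=O(\sqrt n)$, then $\hat\alpha-\alpha_0=O_p(n^{-1/2})$.

### The mean score

Both theorems are proved by freezing the scalar unknowns in (1). Condition on the locations, and suppose $K^{-1}\le\phi_i\le K$ for all $i$. Call a deterministic vector $\omega=(a,\beta_G,\zeta,\lambda,\mu)$ *admissible* if
$$|a|,|\beta_G|\le1,\qquad |\zeta|\le\tau/(2K^2),\qquad 0\le\lambda\le n,\qquad 0\le\mu\le1.$$
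With $M=\lambda L+\mu I$ and $p=M(\beta-\beta_G\mathbf 1)+\zeta\phi^2$, consider
$$\min_w\ \sum_i\rho_\tau(\varepsilon_i-a-X_iw_i)+\tfrac12w^\top Mw+p^\top w.\tag{2}$$
Write $q_i=a+X_iw_i$. The optimality condition is
$$Mw+p=z,\qquad z=X\circ\psi,\qquad \psi_i\in\partial\rho_\tau(\varepsilon_i-q_i).$$
By (1), the estimator satisfies this condition at the fitted value of $\omega$, with $a=\hat\alpha-\alpha_0$ and $w=\hat\beta_G\mathbf 1+\hat\delta-\beta$.

Put
$$G=(fI+M)^{-1},\qquad \mathcal D=\operatorname{tr}G,$$
$$\mathcal R=\operatorname{tr}G^2+\|Gp\|^2+na^2,\qquad \mathcal E=\sqrt{\mathcal D\mathcal R}+\mathcal R.$$

**Lemma 1 (Mean score).** Suppose Assumption 1 holds, and take any weighted graph with $K^{-1}\le\phi_i\le K$. For admissible $\omega$, let
$$\theta_i=(\tfrac12-\tau)G_{ii}-a,\qquad \bar w=G(f\,m\circ\theta-p).$$
Then
$$\|\mathrm E\psi-f(\theta-m\circ\bar w)\|_1+\|\mathrm Ez-f(m\circ\theta-\bar w)\|_1\le C\mathcal E.$$
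The constant $C$ depends only on $\tau$, $F$, $K$ and an upper bound for $B$.

## 5. Discussion

The two theorems separate a cost of the degree normalization from a cost of the check loss. Random degree fluctuations force a large $k$, which leads to the rate $n^{-1/3}$. With equal degrees, a bias of order $n^{-1/2}$ would still require both $\lambda_2\lesssim\sqrt n$ and $\lambda_2\gtrsim\sqrt n\log n$. The simulations in [1] use the median, symmetric errors and covariates without spatial trend, so they do not test this conflict.

The bounds concern this estimator and are not minimax bounds for the model. They do not cover unbounded errors, inconsistent fits or data-dependent graph parameters. In the random design they also leave out $k<K_0\log n$, smaller bandwidths and large amplitudes. It remains open whether an explicit correction based on Lemma 1 can give root-$n$ inference.

## Appendix A. Proofs of Theorems

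The constants $c,C$ may change from line to line. Through the proof of Lemma 1 they have the dependence stated there. Afterwards they may also depend on $B$. Expectations are conditional on the locations, except in Section A.3. We use the standard inequalities of Hoeffding, Bernstein, McDiarmid and Efron–Stein [17].

Put $\psi_i^0=\tau-1\{\varepsilon_i<0\}$ and $\xi_i=X_i\psi_i^0$. The $\xi_i$ are independent, with mean zero and variance $v_\tau=\tau(1-\tau)$.

For $\delta=\phi\circ h$, direct calculation gives
$$\begin{aligned}
\phi_j(M\delta)_j&=\frac{\lambda}{\bar d}\sum_lA_{jl}(h_j-h_l)+\mu\phi_j^2h_j,\\
\delta^\top L\delta&=\frac1{2\bar d}\sum_{j,l}A_{jl}(h_j-h_l)^2.
\end{aligned}\tag{A.1}$$
For $\gamma>0$, let $G_\gamma=(\gamma I+M)^{-1}$. Its entries are nonnegative, since $\gamma I+M$ is positive definite with nonpositive off-diagonal entries. Also $G_\gamma\phi=\phi/(\gamma+\mu)$, so its row and column sums are at most $K^2/\gamma$.

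### A.1. Stability of the auxiliary problem

**Boundedness.** Write $w+\beta-\beta_G\mathbf 1=\delta=\phi\circ h$. Up to a constant, the penalty in (2) is $\frac12\delta^\top M\delta+\zeta(\phi^2)^\top\delta$. By (A.1), clipping $h$ at a large constant does not increase the quadratic part. Outside a bounded interval, the $i$th loss plus $\zeta\phi_i^2\delta_i$ increases in $|\delta_i|$ with slope at least $\tau/2$. Hence minimizers exist, and all satisfy $\|w\|_\infty\le R_0$ for a constant $R_0$.

**Contraction.** Suppose that $M(w-w')=z-z'+e$, and that $(z_j-z_j')(w_j-w_j')\le0$ for all $j$ in a set $J$. Then
$$\sum_{j\in J}|z_j-z_j'|\le K^2\Big(\|e\|_1+\sum_{j\notin J}|z_j-z_j'|\Big).\tag{A.2}$$
To see this, let $s_j\in\{-1,1\}$ be the sign of $w_j-w_j'$, resolving ties by the sign of $z_j'-z_j$. By (A.1), $(\phi\circ s)^\top M(w-w')\ge0$. Since $s_j(z_j-z_j')=-|z_j-z_j'|$ on $J$, (A.2) follows.

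Subgradients are monotone, so (A.2) applies to solutions of (2). It has three consequences.

- The vectors $z$ and $\psi$ are unique.
- Changing one pair $(X_i,\varepsilon_i)$ changes $\mathbf 1^\top\psi$ and $\mathbf 1^\top z$ by at most $2+2K^2$.
- We have $\|z(\omega)-z(\omega')\|_1\le Cn^2\|\omega-\omega'\|_\infty$. A change in $a$ is absorbed by shifting $w$ by a multiple of $X$, and all remaining changes are placed in $e$.

By McDiarmid's inequality, both sums deviate from their means by $O_p(\sqrt n)$ at a single $\omega$. A union bound over a net of mesh $n^{-2}$, which has $O(n^{11})$ points, gives
$$\sup_\omega\big\{|\mathbf 1^\top(\psi-\mathrm E\psi)|+|\mathbf 1^\top(z-\mathrm Ez)|\big\}\le C_1\sqrt{n\log n}\tag{A.3}$$
with probability tending to one. Here $C_1$ depends only on $K$.

### A.2. Proof of Lemma 1

Both sides of the inequality are continuous in $\mu$, so we may assume $\mu>0$.

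**Step 1: one-site formulas.** Replace the $i$th loss in (2) by $-sw_i$. Let $g_i(s)$ be the $i$th coordinate of the unique minimizer, clipped at $\pm(R_0+2/f)$. By convexity, $g_i$ is nondecreasing. It does not depend on $(X_i,\varepsilon_i)$, and $g_i(z_i)=w_i$.

Put $Q_i(s)=a+X_ig_i(X_is)$, so that $q_i=Q_i(\psi_i)$. Recall that $\psi_i=\tau$ when $\varepsilon_i>q_i$, and $\psi_i=\tau-1$ when $\varepsilon_i<q_i$. Hence $q_i$ is the projection of $\varepsilon_i$ onto
$$I_i=[Q_i(\tau-1),Q_i(\tau)].$$
For $\tau-1\le s<\tau$, the events $\{\psi_i>s\}$ and $\{\varepsilon_i>Q_i(s)\}$ agree almost surely. Let $\mathrm E_i$ and $\mathrm P_i$ integrate over $\varepsilon_i$ alone. Then
$$\mathrm E_i\psi_i=-\int_{\tau-1}^{\tau}\{F(Q_i(s))-\tau\}\,ds.\tag{A.4}$$

Let $W_i$ be the length of $I_i$, and let $V_i$ be its distance from zero. Both are bounded, and $|q_i|\le V_i+W_i$. The projection property gives
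$$\begin{gathered}
\mathrm E_i(\psi_i^0-\psi_i)q_i\ge cV_i^2,\qquad \mathrm E_i|\psi_i^0-\psi_i|\le C(V_i+W_i),\\
\mathrm P_i(|\varepsilon_i-q_i|\le t)\le C(W_i+t).
\end{gathered}\tag{A.5}$$
For the first bound, the product is always nonnegative, and it equals $V_i$ when $\varepsilon_i$ lies strictly between $0$ and $I_i$.

Integrating the layers of the projection gives
$$U_i:=\mathrm E_i\psi_i^0q_i=\int_{I_i}\min\{\tau(1-F(t)),(1-\tau)F(t)\}\,dt.$$
The integrand is nonnegative and at least $v_\tau-C|t|$. For $0\le x\le1/f$, it follows that
$$U_i\ge v_\tau\min(W_i,x)-Cx(V_i+x),\tag{A.6}$$
$$U_i\ge v_\tau\min(W_i,x)+c(W_i-x)_+-C(V_i^2+x^2).\tag{A.7}$$
For (A.6), integrate over a subinterval of length $\min(W_i,x)$ containing the point of $I_i$ nearest zero. For (A.7), fix a small $t_0>0$. If $V_i+x\le t_0$, extend that subinterval by $\min\{(W_i-x)_+,t_0\}$, on which the integrand is at least $v_\tau/2$. Otherwise the right side of (A.7) is negative for large $C$.

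**Step 2: an energy upper bound.** Put $w^0=-Gp$, $y=w-w^0$ and $t_i=|a|+|w_i^0|$. Then $\sum t_i^2\le2\mathcal R$ and $|y_i|\le V_i+W_i+t_i$. Since $My=z+fw^0$,
$$y^\top My+\sum_i(\psi_i^0-\psi_i)q_i=y^\top\xi+\sum_i(\psi_i^0-\psi_i)(a+X_iw_i^0)+fy^\top w^0.$$
We have $\mathrm Ey^\top\xi=\sum\mathrm EU_i$. Hence (A.5) gives
$$\mathrm Ey^\top My+c\sum\mathrm EV_i^2\le\sum\mathrm EU_i+C\sum t_i\,\mathrm E(V_i+W_i+t_i).$$
For $0<\gamma\le f$, the Cauchy–Schwarz inequality gives
$$2\sum\mathrm EU_i\le v_\tau\operatorname{tr}G_\gamma+\gamma\mathrm E\|y\|^2+\mathrm Ey^\top My.$$
Add these two inequalities and use $\operatorname{tr}G_\gamma\le\mathcal D+(f^2/\gamma)\operatorname{tr}G^2$. This yields
$$\sum\mathrm E(U_i+cV_i^2)\le v_\tau\mathcal D+C\gamma\sum\mathrm E(V_i^2+W_i^2)+C\mathcal R/\gamma.$$

By (A.7) with $x=0$, we have $W_i^2\le CW_i\le C(U_i+V_i^2)$. A small constant $\gamma$ therefore gives
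$$\sum\mathrm E(W_i+V_i^2)\le C(\mathcal D+\mathcal R).\tag{A.8}$$
Now use (A.8) and take $\gamma=f\min(1,\sqrt{\mathcal R/\mathcal D})$. We obtain
$$\sum\mathrm E(U_i+cV_i^2)\le v_\tau\mathcal D+C\mathcal E.\tag{A.9}$$

**Step 3: a lower bound on the response.** Take $\gamma=f\max(1,\sqrt{\mathcal D/\mathcal R})$ and put
$$e_i=2(G-G_\gamma)_{ii}+\sum_j(G_\gamma)_{ij}\,1\{|\varepsilon_j-q_j|\le2K^2G_{ii}\}.$$
By (A.5), (A.8) and the row-sum bound,
$$\sum\mathrm Ee_i\le2\gamma\mathcal R+C(\mathcal D+\mathcal R)/\gamma\le C\mathcal E.$$
We claim that
$$|g_i(s)-g_i(z_i)|\ge G_{ii}|s-z_i|-e_i\qquad\text{for }|s|\le1.\tag{A.10}$$

Suppose $s>z_i$, the other case being symmetric. Let $w'$ be the minimizer defining $g_i(s)$. Put $z'=Mw'+p$ and $\Delta=w'-w$. Then $M\Delta=z'-z$, $z_i'=s$, and $(z_j'-z_j)\Delta_j\le0$ for $j\ne i$.

By (A.1), the ratio $\Delta_j/\phi_j$ has no negative minimum, and no positive maximum at an index $j\ne i$. Thus $0\le\Delta_j\le K^2\Delta_i$.

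If $g_i(s)$ was clipped or $\Delta_i\ge2G_{ii}$, then (A.10) is immediate, because $G_{ii}\le1/f$ and $|s-z_i|\le2$. Otherwise use $\Delta=G_\gamma(z'-z+\gamma\Delta)$, which gives
$$\Delta_i\ge\sum_j(G_\gamma)_{ij}(z_j'-z_j).$$
For $j\ne i$ we have $z_j'-z_j\ge-1\{|\varepsilon_j-q_j|\le\Delta_j\}$, and $\Delta_j\le2K^2G_{ii}$. This proves (A.10).

**Step 4: combining the bounds.** Given $X_i$, the possible values of $z_i$ form an interval $[s_-,s_+]$ of length one. Applying (A.10) at both endpoints gives $W_i\ge G_{ii}-2e_i$.

Take $x=G_{ii}$ in (A.6) and compare with (A.9). Since $\sum G_{ii}^2\le\mathcal R$,
$$c\sum\mathrm EV_i^2\le C\mathcal E+C\sum G_{ii}\mathrm EV_i,$$
and hence $\sum\mathrm EV_i^2\le C\mathcal E$. The same comparison with (A.7) then gives
$$\sum\mathrm E|W_i-G_{ii}|\le C\mathcal E,\qquad\text{so that}\qquad\sum\mathrm EW_i^2\le C\mathcal E.$$

The two possible intervals $[s_-,s_+]$ overlap and cover $[\tau-1,1-\tau]$. Each occurs with probability at least $1/4$, independently of $g_i$. Therefore $\Theta_i=|a|+\max_{|s|\le1-\tau}|g_i(s)|$ satisfies
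$$\sum\mathrm E\Theta_i^2\le C\mathcal E.\tag{A.11}$$

Next put $\tilde g_i(s)=g_i(s)-G_{ii}s$. With extrema taken over $[s_-,s_+]$, define
$$O_i^+=\sup\tilde g_i-\tilde g_i(s_+),\qquad O_i^-=\tilde g_i(s_-)-\inf\tilde g_i.$$
These quantities are bounded and do not depend on $\varepsilon_i$. By (A.10), $O_i^\pm\le e_i$ on the event $\{z_i=s_\pm\}$. Each of these events has $\mathrm P_i$-probability at least $c$ when $\Theta_i\le t_0$. Hence $\mathrm EO_i^\pm\le C\,\mathrm E(e_i+\Theta_i^2)$.

The oscillation of $\tilde g_i$ on $[s_-,s_+]$ equals $O_i^++O_i^-+W_i-G_{ii}$. Using both intervals again, we conclude that
$$\sum_i\mathrm E\sup_{|s|\le1-\tau}|g_i(s)-g_i(0)-G_{ii}s|\le C\mathcal E.\tag{A.12}$$

**Step 5: the expansion.** Insert $F(t)-\tau=ft+O(t^2)$ into (A.4), and use (A.11) and (A.12). Since $\int_{\tau-1}^\tau s\,ds=\tau-\frac12$,
$$\mathrm E(\psi_i\mid X_i=x)=f\{\theta_i-x\,\mathrm Eg_i(0)\},$$
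up to errors whose absolute values sum to $O(\mathcal E)$.

To the same accuracy, $\mathrm Ew_i=\mathrm Eg_i(0)+G_{ii}\mathrm Ez_i$. The last term can also be absorbed, because (A.4) gives $|\mathrm Ez_i|\le C\mathrm E\Theta_i$. Thus, with $\ell_1$ errors $O(\mathcal E)$,
$$\mathrm E\psi=f(\theta-m\circ\mathrm Ew),\qquad \mathrm Ez=f(m\circ\theta-\mathrm Ew).$$
Combine the second relation with $M\,\mathrm Ew+p=\mathrm Ez$. The column sums of $G$ are bounded, so $\|\mathrm Ew-\bar w\|_1\le C\mathcal E$. This proves the lemma. ∎

Summing coordinates and using $fG=I-GM$, we obtain
$$f^{-1}\mathbf 1^\top\mathrm E\psi=\sum_i(1-m_i^2)\theta_i+m^\top Gp+(GMm)^\top(m\circ\theta)+O(\mathcal E),\tag{A.13}$$
$$f^{-1}\mathbf 1^\top\mathrm Ez=\mathbf 1^\top Gp+(GM\mathbf 1)^\top(m\circ\theta)+O(\mathcal E).\tag{A.14}$$

### A.3. The random graph

**Lemma 2.** Under Assumption 2, the following hold with absolute constants.

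1. With probability tending to one, the graph is connected, all edges have length at most $Cr$, $K^{-1}\le\phi_i\le K$, and $\ell_j\ge c\min(1,jk/n)$ for all $j$.
2. We have $\|\phi-\mathbf 1\|^2=O_p(n/k+\sqrt{nk})$.
3. If $k\le n^{1/3}$, then $\beta^\top L\beta\ge cB^2n/k$ with probability tending to one.

*Proof of part 1.* Divide the square into $J^2$ equal square cells, where $J=\lceil10\sqrt{n/k}\rceil$. Let $\mathcal G$ be the event that every cell contains between $k/200$ and $k/50$ points. For large $K_0$, its probability is at least $1-n^{-20}$.

On $\mathcal G$, a $7\times7$ block of cells contains fewer than $k$ points. Points in equal or side-adjacent cells are therefore joined, with weight at least $e^{-1/20}$. The lower bound on the counts shows that every edge has length at most $Cr$. Connectivity and $d_i\asymp k\asymp\bar d$ follow.

Let $\bar h_{\mathcal C}$ be the mean of $h$ over the cell $\mathcal C$. By (A.1), for $\delta=\phi\circ h$,
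$$\delta^\top L\delta\ge c\sum_{\mathcal C}\sum_{i\in\mathcal C}(h_i-\bar h_{\mathcal C})^2+ck\sum_{\mathcal C\sim\mathcal C'}(\bar h_{\mathcal C}-\bar h_{\mathcal C'})^2.$$
The $j$th nonzero eigenvalue of the $J\times J$ grid Laplacian is at least $cj/J^2$. Require the vector of cell means to be orthogonal to the first $\min(j,J^2)$ grid eigenvectors. The right side is then at least $c\min(1,j/J^2)\|\delta\|^2$. The min–max principle completes the proof.

*A degree approximation.* Write $A(t)=e^{-t^2/\sigma^2}$. Fix $u_1=x$ at distance at least a large constant times $r$ from the boundary, and fix $u_2$. Let the other points be i.i.d. with a density $\nu$ satisfying $1/2\le\nu\le2$.

For $y$ in the square, put $t=\|y-x\|$. Let $N_1(y)$ and $N_2(y)$ be $n$ times the $\nu$-masses of the discs of radius $t$ centered at $x$ and at $y$. Define $\Omega_x=\{y:\min(N_1(y),N_2(y))\le k\}$. We claim that
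$$\mathrm E\Big(d_1-n\int_{\Omega_x}A(\|y-x\|)\nu(y)\,dy\Big)^2\le Ck.\tag{A.15}$$

A sample point at $y$ is joined to $x$ exactly when one of these two discs contains fewer than $k$ other points. By Bernstein's inequality, this indicator differs from $1\{y\in\Omega_x\}$ with probability at most
$$P(y)=C\sum_{s=1}^2\exp\{-c|N_s(y)-k|/\sqrt k\}.$$
The bound remains valid if one further point is fixed.

Along each ray from $x$, both families of discs are nested. While they lie inside the square, $N_s$ grows at rate at least $\pi/2$ in the variable $nt^2$. Beyond that range, $N_s-k\ge cnt^2$. Hence $n\int\sqrt{P(y)}\,dy\le C\sqrt k$.

Two points at $y$ and $y'$ are both misclassified with probability at most $\sqrt{P(y)P(y')}$. The number of misclassified points therefore has second moment at most $Ck$. Finally, $\sum_{j\ge3}A(\|u_j-x\|)1\{u_j\in\Omega_x\}$ has variance at most $Ck$. This proves (A.15).

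*Proof of part 2.* For $\nu=1$, the centering in (A.15) is $\bar d$. Since $|\phi_i-1|\le|d_i/\bar d-1|$, the interior points contribute $O_p(n/k)$. The boundary strip contains $O_p(nr)=O_p(\sqrt{nk})$ points, each contributing $O(1)$ on $\mathcal G$.

*Proof of part 3.* Fix $u_1=x\in[0.4,0.6]^2$ and $u_2=x'$ with $10r\le\|x-x'\|\le11r$. Let $\chi_+$ be the uniform density on the disc of radius $r/4$ centered at $x+(r/2,0)$. Let $\chi_-$ be the uniform density on $[0,0.1]^2$. For a large constant $H$, put
$$\nu=1+\frac{H\sqrt k}{n}(\chi_+-\chi_-).$$
For large $n$, we have $1/2\le\nu\le2$ and $n\int(\nu-1)^2\le17H^2$.

Under $\nu$, the set $\Omega_x$ contains the disc $\{\pi nt^2\le k-H\sqrt k\}$, and hence the support of $\chi_+$. That support subtends an angle of $60^\circ$ at $x$. So in one third of the directions from $x$, the discs centered at $y$ miss it, and $\Omega_x$ extends to radius $r$. The centering in (A.15) is therefore at least
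$$\bar d+H\sqrt k\,A(3r/4)-\tfrac23H\sqrt k\,A(3r/4)\ge\bar d+cH\sqrt k.$$
At $x'$ the centering remains $\bar d$.

For large $H$, Chebyshev's inequality gives $d_1-d_2\ge\sqrt k$ with probability at least $1/2$ under $\nu$. The likelihood ratio has second moment at most $e^{17H^2}$. By Cauchy–Schwarz, the same event has probability at least $e^{-17H^2}/4$ under uniform sampling.

Let $Z=\sum|d_i-d_j|$, summed over pairs with $u_i\in[0.4,0.6]^2$ and $10r\le\|u_i-u_j\|\le11r$. We have shown that $\mathrm EZ\ge cnk^{3/2}$.

Suppose one point is moved and both configurations lie in $\mathcal G$. Only $O(k)$ other neighbor lists change, each by $O(1)$ entries, so the degree vector changes by $O(k)$ in $\ell_1$. Each point belongs to $O(k)$ pairs. Hence $Z$ changes by $O(k^2)$. Off $\mathcal G$ we use $Z\le n^3$. The Efron–Stein inequality gives $\operatorname{Var}Z\le Cnk^4=o(n^2k^3)$.

Thus $Z\ge cnk^{3/2}$ with probability tending to one. By Cauchy–Schwarz, $\sum(d_i-d_j)^2\ge cnk^2$ over the same pairs. Connect each pair through a bounded chain of adjacent cells, and average over the intermediate points. This gives
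$$\sum A_{ij}(d_i-d_j)^2\ge cnk^2,$$
where the sum is over edges within $Cr$ of $[0.4,0.6]^2$. There $|\beta_i|\ge B/2$.

Finally, apply (A.1) with $h_i=\beta_i/\phi_i$. Since $|\beta_i-\beta_j|\le CBr$ on edges,
$$\beta^\top L\beta\ge cB^2k^{-3}\cdot nk^2-CB^2nr^2\ge cB^2n/k.$$
The last step uses $nr^2\asymp k=o(n/k)$. ∎

### A.4. Consistent tunings

In both designs, with probability tending to one, the graph is connected, $K^{-1}\le\phi_i\le K$ and $\ell_1\ge c/n$. Moreover,
$$\|\phi-\mathbf 1\|^2=o_p(n),\qquad \mathbf 1^\top\beta=o_p(n),\qquad \inf_t\|\beta-t\phi\|_1\ge cn.$$
The last bound holds because $\phi$ is positive, while $\beta$ is bounded away from zero with each sign on a fixed fraction of the points.

Define
$$\mathcal B(x)=x^\top GMx=\min_y\{\|x-y\|^2+y^\top My/f\},$$
and put $\mathcal B=\mathcal B(\beta)$ and $T=\mathcal D+\mathcal B$. Note that $\|GMx\|^2\le\mathcal B(x)$.

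**Lemma 3.** Suppose Assumption 1 and either Assumption 2 or 3 hold.

1. Under any consistent tuning, $\hat\delta\ne0$ with probability tending to one. In probability, $\hat\beta_G$, $\mu$ and $\lambda\ell_1$ tend to zero and $\lambda\to\infty$. Moreover, $n\zeta^2=o_p(\|\phi-\mathbf 1\|^2+n\mu^2)$.
2. If $\lambda_1=0$, $\lambda_2$ is deterministic and $T=o_p(n)$, then the tuning is consistent.

*Proof of part 1.* The centering constraint gives $\hat\beta_G=o_p(1)$. Hence $\|\hat\delta-\beta\|_1=o_p(n)$, and the squared distance from $\hat\delta$ to $\mathbb R\phi$ is at least $cn$.

We have $z_i=\xi_i$ unless $|\varepsilon_i|\le|q_i|$, so $\|z-\xi\|_1=o_p(n)$. By (1),
$$\hat\delta^\top M\hat\delta=\hat\delta^\top z=\beta^\top\xi+o_p(n)=o_p(n).$$
It follows that $\mu+\lambda\ell_1=o_p(1)$.

Multiplying the third equation of (1) by $\phi$ gives
$$\zeta\sum_i\phi_i^3=(\phi-\mathbf 1)^\top z-\mu\,\phi^\top\hat\delta.\tag{A.16}$$
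Writing $z=\xi+(z-\xi)$ shows that the first term is $o_p(\sqrt n)\|\phi-\mathbf 1\|$. The second is $o_p(n)\mu$. This gives the bound on $\zeta$.

Finally, multiplying the same equation by $\xi$ gives
$$\tau^2n-o_p(n)\le\xi^\top M\hat\delta\le\{(2\lambda+\mu)n\}^{1/2}(\hat\delta^\top M\hat\delta)^{1/2}.$$
Hence $\lambda\to\infty$.

*Proof of part 2.* Take the minimizer $y$ in the definition of $\mathcal B$, and subtract an $o_p(1)$ multiple of $\phi$ to center it. Comparing the estimator with this feasible field gives
$$\sum_i\rho_\tau(\varepsilon_i-q_i)+\tfrac12\hat\delta^\top M\hat\delta\le\sum_i\rho_\tau(\varepsilon_i)+o_p(n).\tag{A.17}$$
Thus $\|q\|_1\le Cn$ and $\hat\delta^\top M\hat\delta\le Cn$.

Let $\mathcal V$ be spanned by $\mathbf 1$, $\beta$ and the eigenvectors of $M$ with eigenvalue at most $\sqrt{n/\mathcal D}$. Its dimension is $o_p(n)$, and $w$ lies within distance $o_p(\sqrt n)$ of it.

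The vectors of $\mathcal V$ have $e^{o_p(n)}$ sign patterns. Each pattern disagrees with $X$ in at least $n/8$ places, except with probability $e^{-cn}$. So, with probability tending to one, $\|X-v\|_1\ge n/8$ for all $v\in\mathcal V$. Since $X\circ q=aX+w$, we obtain $|a|\le C$. Then $\|w\|_1\le Cn$ and $|\hat\beta_G|\le C$.

By (A.16), $\zeta=o_p(1)$. The clipping argument of Section A.1 now gives $\|w\|_\infty\le C$.

For any fixed mesh, the bounded pairs $(a,w)$ with $w$ this close to $\mathcal V$ have a net of size $e^{o_p(n)}$ in the norm $|a|+\|w\|_1/n$. Hoeffding's inequality gives, uniformly over such pairs,
$$\sum_i\{\rho_\tau(\varepsilon_i-a-X_iw_i)-\rho_\tau(\varepsilon_i)\}\ge c(na^2+\|w\|^2)-o_p(n).$$
Here we used $f>0$ and $\mathrm E(a+X_iw_i)^2\ge(a^2+w_i^2)/2$. Together with (A.17), this proves consistency. ∎

**Lemma 4.** In either design, take a consistent tuning for which
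$$\operatorname{tr}G^2=o_p(\mathcal D),\qquad\|\phi-\mathbf 1\|^2=O_p(T).\tag{A.18}$$
Put $a=\hat\alpha-\alpha_0$ and $T'=T+n|a|+\sqrt{n\log n}$. Then
$$\begin{aligned}
&\Big|\sum_i(1-m_i^2)\{a-(\tfrac12-\tau)G_{ii}\}-\frac{\mathcal B}{2B}\Big|\\
&\qquad\le C_2\big(\sqrt{\mathcal D}\,\|GM\beta\|+\|GM\beta\|^2\big)+\frac{C_1}{f}\sqrt{n\log n}+o_p(T').
\end{aligned}$$
The constant $C_2$ has the same dependence as the constant in Lemma 1.

*Proof.* By Lemma 3, the fitted $\omega$ is admissible with probability tending to one. By (1) and (A.3), the left sides of (A.13) and (A.14), evaluated at this $\omega$, are at most $(C_1/f)\sqrt{n\log n}$ in absolute value.

Since $M\succeq\mu I$, we have $n\mu\le C\mathcal B$. Taking $y=\phi$ in the definition of $\mathcal B(\mathbf 1)$, and using Lemma 3, gives
$$\mathcal B(\mathbf 1)\le\|\phi-\mathbf 1\|^2+Cn\mu=O_p(T),\qquad n\zeta^2=o_p(T).$$
Now
$$Gp=GM\beta-\hat\beta_GGM\mathbf 1+\zeta G\phi^2.$$
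Therefore $\mathcal R\le2\|GM\beta\|^2+o_p(T')$, and
$$\mathcal E\le2\big(\sqrt{\mathcal D}\,\|GM\beta\|+\|GM\beta\|^2\big)+o_p(T').$$
Also $\|\theta\|^2=o_p(T')$. By Cauchy–Schwarz, the terms containing $m\circ\theta$ in (A.13) and (A.14) are $o_p(T')$.

We have $\mathbf 1^\top G\phi^2\ge K^{-2}\phi^\top G\phi\ge cn$ and $\mathbf 1^\top GM(\beta-\hat\beta_G\mathbf 1)=O_p(T)$. Hence (A.14) gives $n|\zeta|=O_p(T')$. In addition,
$$\beta^\top G\phi^2=\frac{\beta^\top\phi}{f+\mu}+o_p(n)=o_p(n).$$
Since $m=\beta/(2B)$, it follows that $m^\top Gp=\mathcal B/(2B)+o_p(T')$. Substituting into (A.13) proves the lemma. ∎

### A.5. Proof of Theorem 1

Take a consistent tuning. Lemmas 2 and 3 give $\lambda\to\infty$, $\lambda k/n\to0$ and $\mu\to0$ in probability. Since $L\preceq2I$ and $\ell_1\ge ck/n$,
$$\mathcal D\ge cn/\lambda,\qquad \mathcal B\ge\frac{\lambda\ell_1}{f+\lambda\ell_1}\inf_t\|\beta-t\phi\|^2\ge c\lambda k.$$

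For $\lambda\ge1$ we also have $\mathcal B\ge\beta^\top L\beta/(f+2)$. By Lemma 2, this is at least $cn/k$ when $k\le n^{1/3}$. When $k>n^{1/3}$, we have $n/k\le\sqrt{nk}\le n/\lambda+\lambda k$. In all cases, with probability tending to one,
$$T\ge c\Big(\frac n\lambda+\lambda k+\frac nk\Big)\ge3c\,n^{2/3}.\tag{A.19}$$

Lemma 2 now gives $\|\phi-\mathbf 1\|^2=O_p(T)$. Its eigenvalue bound gives
$$\operatorname{tr}G^2\le C\Big(1+\frac n{\lambda k}+\frac n{\lambda^2}\Big)=o_p(\mathcal D).$$
So Lemma 4 applies, and $\sqrt{n\log n}=o_p(T)$.

The constant $C_2$ is uniform over $B\le1$. Choose $B_0\le1$ so small that, for all $B\le B_0$ and all $x,y\ge0$,
$$C_2(\sqrt{xy}+y)\le\frac12\Big\{\frac34\Big(\frac12-\tau\Big)x+\frac{y}{2B}\Big\}.$$
Apply this with $x=\mathcal D$ and $y=\mathcal B$. Since $\|GM\beta\|^2\le\mathcal B$ and $3/4\le1-m_i^2\le1$, Lemma 4 yields
$$cT\le n(\hat\alpha-\alpha_0)\le CT\tag{A.20}$$
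with probability tending to one. Together with (A.19), this proves part 1.

For part 2, the eigenvalue bound and $k\ge\log n$ give
$$\mathcal D\le C\Big(1+\frac{n\log n}{\lambda k}+\frac n\lambda\Big)\le\frac{Cn}{\lambda}.$$
Take $y=\phi\circ\beta$ in the definition of $\mathcal B$. By (A.1) and Lemma 2,
$$\mathcal B\le C\|\phi-\mathbf 1\|^2+C\lambda k=O_p(n/k+\sqrt{nk}+\lambda k).$$
Thus $T=O_p(n/\lambda+\lambda k+n/k)=o_p(n)$. The tuning is consistent by Lemma 3, and (A.20) gives the rate. ∎

### A.6. Proof of Theorem 2

The eigenvalues of $L$ are $\sin^2(\pi j_1/N)+\sin^2(\pi j_2/N)$, for integers $j_1,j_2\in(-N/2,N/2]$. They are comparable to $\|j\|^2/n$, and asymptotic to $\pi^2\|j\|^2/n$ when $\|j\|=o(N)$.

Suppose $\lambda\to\infty$, $\lambda=o(n)$ and $\mu\to0$. Comparing sums with integrals gives
$$G_{ii}=\frac{\mathcal D}{n}\sim\frac{\log\lambda}{\pi\lambda},\qquad \operatorname{tr}G^2=O(n/\lambda)=o(\mathcal D).$$
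The vector $\beta$ is an eigenvector of $M$, with eigenvalue $\kappa=\lambda\sin^2(\pi/N)+\mu\to0$. Hence
$$\mathcal B\sim\frac{nB^2\kappa}{2f},\qquad\|GM\beta\|^2=o(\mathcal B).$$
Since $\sum(1-m_i^2)=7n/8$, for $\tau<1/2$ the leading bias is
$$\Big(\frac12-\tau\Big)\frac{\mathcal D}{n}+\frac{8}{7n}\cdot\frac{\mathcal B}{2B}\sim b_n(\lambda_2)+\frac{2B\mu}{7f}.\tag{A.21}$$
The minimizer of $b_n$ satisfies $\log\lambda_2\sim\frac12\log n$. Balancing the two terms of $b_n$ gives the stated minimum.

*Part 2.* By Lemma 3, every consistent tuning lies in the range just considered, in probability. Condition (A.18) holds because $\phi=\mathbf 1$. Lemma 4 and (A.21) give
$$\hat\alpha-\alpha_0\ge\{1-o_p(1)\}\,b_n(\lambda_2)-\Big\{\frac{8C_1}{7f}+o_p(1)\Big\}\sqrt{\frac{\log n}{n}}.$$
Here $K=1$, so $C_1$ is absolute. We may take $C_0=2C_1$.

*Part 1.* The characterization of consistency follows from Lemma 3 and the estimates above.

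When $\lambda_1=0$, we have $\mu=0$ and $M\mathbf 1=0$, and (A.16) gives $\zeta=0$. Thus $p=M\beta$, and $a$ is the only unknown parameter in (2). Write $S(a)=\mathbf 1^\top\psi$. Monotonicity of subgradients gives
$$\{S(a)-S(a')\}(a-a')\le-(w-w')^\top M(w-w')\le0.$$
So $S$ is nonincreasing, and $S(\hat\alpha-\alpha_0)=0$.

Fix $\eta\in(0,1)$. By (A.13) and (A.21),
$$\mathrm ES\{(1\pm\eta)b_n\}=\mp\tfrac78f\eta\,nb_n+o(nb_n).$$
At these two points $S-\mathrm ES=O_p(\sqrt n)=o_p(nb_n)$. Hence $\hat\alpha-\alpha_0$ lies between them with probability tending to one.

*Part 3.* Consider (2) with $\beta_G=\zeta=0$ and a small $\mu>0$. For symmetric errors and $\tau=1/2$, (A.4) gives exactly
$$\mathrm E(1-m_iX_i)\psi_i=-\frac{1-m_i^2}{2}\,\mathrm E\int_{-1/2}^{1/2}\{F(g_i(s)+a)-F(g_i(s)-a)\}\,ds.$$
Take $a=H/\sqrt n$ with $H>0$ fixed. The integrand is nonnegative, and it is at least $ca$ when $\Theta_i\le t_0$. By (A.11), the expected number of indices with $\Theta_i>t_0$ is $o(n)$, uniformly for $\mu\le1/n$. The sum over $i$ is therefore at most $-cH\sqrt n$.

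Also $|m^\top z|=\kappa|m^\top(\beta+w)|\le C(\lambda+n\mu)$. Letting $\mu\downarrow0$ gives
$$\mathrm ES(H/\sqrt n)\le-(cH-C)\sqrt n.$$
The same argument gives $\mathrm ES(-H/\sqrt n)\ge(cH-C)\sqrt n$. McDiarmid's inequality and the monotonicity of $S$ now yield $\hat\alpha-\alpha_0=O_p(n^{-1/2})$. ∎

## References

[1] J. Hou, T. Meng, M. Tian, Sparse–smooth spatially varying coefficient quantile regression, arXiv:2511.18106 (2025).

[2] A. E. Gelfand, H.-J. Kim, C. F. Sirmans, S. Banerjee, Spatial modeling with spatially varying coefficient processes, J. Amer. Statist. Assoc. 98 (2003).

[3] J. Rice, Convergence rates for partially splined models, Statist. Probab. Lett. 4 (1986).

[4] E. Dupont, S. N. Wood, N. H. Augustin, Spatial+: a novel approach to spatial confounding, Biometrics 78 (2022).

[5] S. Lee, Efficient semiparametric estimation of a partially linear quantile regression model, Econometric Theory 19 (2003).

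[6] H. J. Wang, Z. Zhu, J. Zhou, Quantile regression in partially linear varying coefficient models, Ann. Statist. 37 (2009).

[7] G. Franguridi, B. Gafarov, K. Wüthrich, Bias correction for quantile regression estimators, arXiv:2011.03073.

[8] Y. Bai, S. Mei, H. Wang, C. Xiong, Understanding the under-coverage bias in uncertainty estimation, arXiv:2106.05515 (2021).

[9] M. Arellano, A. Higgins, M. Weidner, Quantile methods in large panels with fixed effects, arXiv:2610.38665 (2026).

[10] H. D. Chiang, W. B. Wu, Bias correction and inference for panel quantile regression, arXiv:2610.36443 (2026).

[11] H. D. Chiang, A. F. Galvao, C.-M. Wei, W. B. Wu, Two-way fixed-effects panel quantile regression, arXiv:2611.35144 (2026).

[12] B. Nadler, N. Srebro, X. Zhou, Semi-supervised learning with the graph Laplacian: the limit of infinite unlabelled data, Advances in Neural Information Processing Systems 22 (2009).

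[13] N. El Karoui, D. Bean, P. J. Bickel, C. Lim, B. Yu, On robust regression with high-dimensional predictors, Proc. Natl. Acad. Sci. USA 110 (2013).

[14] H. Brezis, W. A. Strauss, Semi-linear second-order elliptic equations in $L^1$, J. Math. Soc. Japan 25 (1973).

[15] M. D. Penrose, J. E. Yukich, Central limit theorems for some graphs in computational geometry, Ann. Appl. Probab. 11 (2001).

[16] P. Balister, B. Bollobás, A. Sarkar, M. Walters, Connectivity of random $k$-nearest-neighbour graphs, Adv. Appl. Probab. 37 (2005).

[17] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.
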